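\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{Hardness of Learning Fixed Parities Beyond the Linear Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbed gradient descent on a one-hidden-layer ReLU network with Gaussian initialization is known to fail on every fixed parity of large degree, provided that it minimizes the linear loss. \citet{ss} asked whether the same is true for the squared loss. We prove that it is, for sufficiently wide networks with the standard fan-in initialization, a stable step size, and any noise level between zero and an inverse polynomial. If the output layer starts small, the result extends to narrow networks and to other smooth convex losses, including the logistic loss. For the full parity on $d$ bits, with inverse polynomial noise and matching weight decay, the lower bound is $2^{d-O(\sqrt d\log d)}$ iterations, nearly the size of the domain. The proof shows that every pair of neurons stays close in distribution to a Gaussian pair, although the gradients are not negligible.
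\end{abstract}

\section{Introduction}

The parity of a set $S\subseteq\{1,\dots,d\}$ is the function $p_S(x)=\prod_{i\in S}x_i$ on $\{\pm1\}^d$. Statistical query lower bounds \citep{kearns} show that a gradient method with imprecise gradients needs exponential time on \emph{some} parity, but they do not address a target that is fixed in advance. \citet{ab} obtained lower bounds for fixed targets from the permutation symmetry of training. For $|S|=k$ these are governed by $\binom dk$, so they give nothing for the full parity. Any lower bound for that target has to use the initialization, since \citet{achk} showed that it is learned in polynomial time from Rademacher weights.

Two works treat Gaussian initialization. \citet{ss} proved that perturbed gradient descent (PGD) on a one-hidden-layer ReLU network keeps the loss within $e^{-k/18}$ of its trivial value, for about $e^{k/72}$ iterations when the other parameters are polynomial. \citet{achk} proved that for $k\geq d/2$, the accuracy after $\exp(o(d))$ iterations is at most $\frac12+e^{-\Omega(d)}$. Both theorems concern the linear (correlation) loss. For that loss the whole gradient is exponentially small at a Gaussian point, so the iterates are close to a Gaussian random walk. The squared loss adds a term that is large, couples all the neurons, and is not rotation invariant on the cube. This term might steer a neuron towards a vector with entries of equal magnitude, where the parity becomes visible. \citet{ss} handled it for a single neuron and left networks open. \citet{achk} identify the same term as the obstacle to extending their theorem.

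Our results are stated in terms of
\[
B=B_k=\sum_{i\le k}\binom di~\geq~\max\{2^k,(d/k)^k\}.
\]
When the width and the inverse step size are polynomial in $d$, and $k/\log d\to\infty$, they read as follows.
\begin{itemize}
\item With the squared loss, a small inverse polynomial noise level and matching weight decay, PGD needs $B^{1-o(1)}$ iterations to obtain a non-negligible correlation with $p_S$ (Thm.~\ref{thm:main}). For the full parity this is $2^{d-o(d)}$. Both layers are trained, gradients are not clipped, and minibatches of polynomial size are allowed. The same holds for the logistic loss and other smooth convex losses if the output layer starts small.
\item At every smaller noise level, full-batch training needs $B^{1/3-o(1)}$ iterations. This includes plain gradient descent, with no noise and no weight decay.
\item For the linear loss, in exactly the setting of \citet{ss}, we raise the number of iterations from $e^{k/72}$ to $B^{1/2-o(1)}$ (Thm.~\ref{thm:linear}).
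\end{itemize}

Thm.~\ref{thm:main} assumes that each perturbation is small compared with the initial hidden weights, whereas \citet{ss} use one variance for both. We do not settle the squared loss under their convention.

Among related results, \citet{simon} proved that kernel ridge regression with a rotation-invariant kernel fails on the full parity, building on the spectral analysis of \citet{ys}. A fixed kernel does not describe our runs, in which noise and weight decay can replace the hidden layer exponentially many times. \citet{bs} give lower bounds for unmodified SGD on multi-index models, with applications to Gaussian inputs and the correlation loss.

Sec.~\ref{sec:prelim} sets up notation. Sec.~\ref{sec:main} contains the main theorem, Sec.~\ref{sec:linear} treats the linear loss, and Sec.~\ref{sec:open} lists open questions. The lemmas and the remaining statements are proved in the appendices.

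\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Fix $S$ with $k=|S|\geq1$, and let $D=d+1$. We absorb biases into the weights by taking $x$ uniform on $\{\pm1\}^d\times\{1\}$. For functions of $x$, let $\ip{f,g}=\E_x[fg]$ and $\norm f^2=\ip{f,f}$. For $w\in\reals^D$, define
\[
\phi_w(x)=[w^\top x]_+,\qquad \Pi_wf=\E_x\big[f(x)\one_{\{w^\top x>0\}}\,x\big]\in\reals^D .
\]
Then $w^\top\Pi_wf=\ip{\phi_w,f}$. Since the coordinates of $x$ are orthonormal, $\norm{\Pi_wf}\le\norm f$ and $\norm{\phi_w-\phi_{w'}}\le\norm{w-w'}$.

\paragraph{Networks and Losses.} A network of width $n\geq2$ has parameters $\theta=(u,W)$, where $W=(w_1,\dots,w_n)$. It computes $N_\theta=\sum_ju_j\phi_{w_j}=:\Phi u$. We write $K=\Phi^*\Phi$ for the Gram matrix of the neurons. A loss $\ell:\reals\to\reals$ is \emph{admissible} if it is convex and differentiable, is $C^3$ near $0$, and has $\ell''(0)=1$. Any positive value of $\ell''(0)$ can be reduced to this one by rescaling the step size. Examples are the squared loss $\frac12(1-z)^2$ and the logistic loss $4\ln(1+e^{-z})$. The objective is $F_S(\theta)=\E_x[\ell(p_SN_\theta)]$. With the residual $r=p_S\,\ell'(p_SN_\theta)$, its gradient is
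\[
\partial_{u_j}F_S=w_j^\top\Pi_{w_j}r,\qquad \nabla_{w_j}F_S=u_j\Pi_{w_j}r .
\]
A subscript $t$, as in $N_t,r_t,K_t$, refers to iteration $t$.

\paragraph{Perturbed Gradient Descent.} Draw $w_{j,0}\sim\Ncal(0,I/D)$ and $u_0\sim\Ncal(0,\tau^2I)$ independently. For $0\le t<T$, set
\begin{equation}\label{eq:pgd}
\theta_{t+1}=\alpha\theta_t-\eta\,\big(w_{j,t}^\top q_{j,t},\;u_{j,t}q_{j,t}\big)_{j=1}^n+\xi_t,\qquad \xi_t\sim\Ncal(0,\sigma^2I)\text{ i.i.d.}
\end{equation}
Here $q_{j,t}$ is $\Pi_{w_{j,t}}r_t$ with the expectation replaced by an average over $b$ fresh samples, and $b=\infty$ means the exact gradient. The factor $\alpha\in(0,1]$ is an optional weight decay. Without the gradient term, a hidden weight would have variance $v_t$, where $v_0=1/D$ and $v_{t+1}=\alpha^2v_t+\sigma^2$. We assume that this variance keeps its initial order:
\begin{equation}\label{eq:scale}
1/D\le v_t\le 2/D\qquad\text{for all }t\le T.
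\end{equation}
This holds for every $T$ if $\alpha^2=1-\sigma^2D$, which we call \emph{matching} weight decay. Plain gradient descent ($\sigma=0$, $\alpha=1$) is a special case. It also holds if $\alpha=1$ and $\sigma^2T\le1/D$.

\section{Smooth Convex Losses}\label{sec:main}

A network of width $k+1$ and norm $O(k^{3/2})$ computes $p_S$ exactly \citep[Thm.~1]{ss}. The obstruction below therefore lies in the training.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
For every admissible loss there is a constant $C$ with the following property. Let $T\geq1$, $0<\eta\le\frac1{100n}$ and $R=d/\eta$. Suppose that \eqref{eq:scale} holds, that $0\le\sigma\le R^{-C}$, and that
\[
\tau\le\min\{n^{-1/2},d^{-C}\}\ \text{ for the squared loss},\qquad \tau\le R^{-C}\ \text{ for other losses}.
\]
Let $0<\varepsilon\le\max\{\sigma,1/T\}$ and $R^C/\varepsilon^2\le b\le\infty$. Then, except with probability
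\[
p^*=\frac{T}{\varepsilon^2B}\,R^{C\sqrt{\ln B}},
\]
every iterate $t\le T$ satisfies
\[
|\ip{N_t,p_S}|\le\varepsilon\min\{1,\norm{N_t}\}\qquad\text{and}\qquad F_S(\theta_t)\geq\ell(0)-\varepsilon .
\]
\end{theorem}

The value $\ell(0)$ is the loss of the zero predictor. For the squared loss and $n\geq d^{2C}$, the theorem covers the standard choice $\tau^2=1/n$. The bound on $\eta$ has the order of the stability limit: at initialization $\norm K\geq\sum_j\ip{\phi_{w_j},1}^2$, and this sum has expectation at least $n/(2\pi)$.

Consider the full parity with $R=\mathrm{poly}(d)$ and matching weight decay. If $\sigma$ is inverse polynomial, the choice $\varepsilon=\sigma$ gives failure for $2^{d-O(\sqrt d\log d)}$ iterations, already with polynomial batch size. For any allowed $\sigma$, including $0$, the choice $\varepsilon=1/T$ gives failure for $2^{d/3-O(\sqrt d\log d)}$ iterations. The leading exponents do not change if $R$ and, in the first case, $1/\sigma$ are as large as $\exp(o(\sqrt d))$.

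For the two most common losses we can also bound the classification accuracy.

\begin{corollary}\label{cor:acc}
In Thm.~\ref{thm:main}, let $\ell$ be the squared or logistic loss, and let $b=\infty$ and $\sigma>0$. Then, over the run and a fresh input $x$,
\[
\Pr\big(p_S(x)N_T(x)>0\big)\le\tfrac12+p^*+\varepsilon\sqrt T/\sigma .
\]
\end{corollary}

The quantity $B$ enters through the Fourier coefficient $f_S(w)=\E_x[p_S(x)\one_{\{w^\top x>0\}}]$.

\begin{theorem}\label{thm:fourier}
If $w\sim\Ncal(0,I_D)$, then $\Omega(d^{-5}/B)\le\E[f_S^2(w)]\le O(1/B)$. Moreover, $\E\norm{\Pi_wp_S}^2=O(D^2/B)$.
\end{theorem}

This sharpens the bound $8e^{-k/4}$ of \citet{ss}, and the proof starts from their kernel identity. Similar upper bounds follow from the eigenvalue ordering of \citet{ys}. The main work in this paper is to carry such an estimate from Gaussian weights to trained weights.

\subsection{Proof of Thm.~\ref{thm:main}}

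The argument separates two time scales. The neurons are quantitatively linearly independent, so the output weights contract to the noise level in polynomially many steps. During this initial phase, the weights of any two neurons are nearly an identity function of their initial values. Afterwards, the gradient on these two neurons can be absorbed into their own perturbations by a change of measure. The cost of that change does not grow with time, and depends on the width only through $\ln R$.

\paragraph{Conventions.} We choose a large constant $A$, and then $C$ much larger than $A$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$, also in exponents, may depend on $\ell$ but not on $A$ or $C$. We may assume $p^*<1$. Then
\[
C\ln R\le\sqrt{\ln B}\le\sqrt d,\qquad T\le2^d,\qquad\varepsilon\geq2^{-d/2},
\]
so in particular $d$ is as large as we need. Note that $R\geq100nd$. Set
\[
\delta=\varepsilon R^{-10A},\qquad
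\lambda=\begin{cases}\min\{n^{-1/2},D^{-A}\}&\text{for the squared loss,}\\ R^{-A}&\text{otherwise.}\end{cases}
\]
Thus $\tau\le\lambda$, $R^{-A}\le\lambda\le\min\{n^{-1/2},D^{-A}\}$, $\delta\geq e^{-D}$, and $\sigma,\delta\le R^{-10A}$. \eqref{eq:scale} at $t=1$ gives $1-\alpha\le\sigma^2D$.

\paragraph{Regular weights.} Let $c_0>0$ be a small absolute constant. A pair $(w,w')\in\reals^{2D}$ is \emph{regular} if the following hold, and also hold with $w$ and $w'$ exchanged.
\begin{itemize}
\item[(R1)] $\norm w\le4$.
\item[(R2)] $\sum_{i\le d}\sin^2(aw_i+a'w_i')\geq c_0\min\{\varrho^2,D\}$ whenever $\varrho=\norm{(a,a')}\in[1,R^4]$.
\item[(R3)] $\Pr_x(|w^\top x|\le z)\le D^2(z+\delta)$ for all $z\geq0$.
\item[(R4)] $\norm{\Pi_wp_S}\le D^2\delta$.
\end{itemize}
Condition (R2) is a variant of the least common denominator condition of \citet{rv}. Let $\Ical$ be the set of irregular pairs. Call $W$ regular if $(w_j,w_l)$ is regular for all $j\neq l$.

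\begin{lemma}\label{lem:regular}
If $G\sim\Ncal(0,vI_{2D})$ with $v\in[1/D,2/D]$, then $\Pr(\dist(G,\Ical)\le\delta/D)=O(1/(\delta^2B))$.
\end{lemma}

\begin{lemma}\label{lem:gram}
There is an absolute constant $c>0$ such that every regular $W$ satisfies $\kappa I\preceq K\preceq16nI$, where $\kappa=c/\ln^2R$.
\end{lemma}

\paragraph{The two phases.} Let $m=\lceil4D/(\eta\kappa)\rceil$. Since $1/\kappa\le D/10$, we have $2m\eta\le D^2$. Let $\zeta$ be the first $t\le T$ at which $W_t$ is not regular, with $\zeta=\infty$ if there is none. Appendix~\ref{app:events} defines events $\Ecal\subseteq\Ecal_0$ on which certain concentration bounds hold. They satisfy $\Pr(\Ecal^c)\le1/B$, and $\Ecal_0$ depends only on the initialization and the first $2m$ steps.

Fix $j\neq l$ and put $y_t=(w_{j,t},w_{l,t})$. By \eqref{eq:pgd},
\[
y_{t+1}=\alpha y_t-g_t+\xi_t',\qquad g_t=\eta\,(u_{j,t}q_{j,t},\,u_{l,t}q_{l,t}),
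\]
where $\xi'_t$ consists of the corresponding coordinates of $\xi_t$. For $t\le T$, let $t'=\min\{t,2m\}$ and write
\begin{equation}\label{eq:split}
y_t=X_t-\sum_{i=t'}^{t-1}\alpha^{t-1-i}g_i,\qquad X_t=\alpha^{t-t'}y_{t'}+\sum_{i=t'}^{t-1}\alpha^{t-1-i}\xi'_i .
\end{equation}

\begin{lemma}\label{lem:output}
On $\Ecal$, every $t\le T$ with $t<\zeta$ has $\norm{u_t}\le3$. If $m\le t<\min\{\zeta,T\}$, then $\norm{u_t}\le R^{O(1)}(\sigma+\delta)$ and $\norm{g_t}\le R^{O(1)}(\sigma+\delta)^2$.
\end{lemma}

\begin{lemma}\label{lem:initial}
For every $t\le T$, $\Pr\big(\Ecal_0,\ \zeta\geq t',\ \dist(X_t,\Ical)\le\frac\delta{2D}\big)=O(1/(\delta^2B))$.
\end{lemma}

\begin{lemma}\label{lem:energy}
Suppose that $\sigma\geq R^A\delta$, and let $H=\lceil1/(\sigma^2D)\rceil$. On $\Ecal$, the sum of $\norm{g_i}^2$ over any $H$ or fewer consecutive times in $[2m,\min\{\zeta,T\})$ is $O(\sigma^2/\kappa)$.
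\end{lemma}

We claim that for every $t\le T$,
\begin{equation}\label{eq:claim}
\Pr(\Ecal,\ \zeta\geq t,\ y_t\in\Ical)\le\frac{R^{O(\sqrt{\ln B})}}{\delta^2B}.
\end{equation}
For $t\le2m$ this follows from Lemma~\ref{lem:initial}, since $y_t=X_t$. Now let $t>2m$.

\paragraph{Case 1: $\sigma<R^A\delta$.} Then $\sigma<\varepsilon$, so $\varepsilon\le1/T$. On $\Ecal\cap\{\zeta\geq t\}$, Lemma~\ref{lem:output} gives
\[
\norm{y_t-X_t}\le TR^{2A+O(1)}\delta^2\le R^{O(1)-8A}\delta\le\delta/(2D).
\]
So the claim follows from Lemma~\ref{lem:initial}.

\paragraph{Case 2: $\sigma\geq R^A\delta$.} We move the whole gradient sum in \eqref{eq:split} into the last $H$ perturbations. Let $s=\max\{2m,t-H\}$ and $P=\sum_{i=2m}^{s-1}\alpha^{t-1-i}g_i$. Define $h_i=0$ for $2m\le i<s$, and
\[
h_i=g_i+\frac{P}{\sum_{a=0}^{t-s-1}\alpha^a}\qquad\text{for }s\le i<t .
\]
Each $h_i$ is determined before $\xi_i$ is drawn. Also, $y_t$ is obtained from $X_t$ by replacing $\xi'_i$ with $\xi'_i-h_i$ for $i\geq2m$.

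We bound these shifts on $\Ecal\cap\{\zeta\geq t\}$. \eqref{eq:scale} gives $\sum_{i<t}\alpha^{2i}\le2H$. Hence $\sum_{i<t}\alpha^i\le4H$, and so $\sum_{a\geq1,\,aH<t}\alpha^{aH}\le4$. Split the sum defining $P$ into blocks of length $H$. Lemma~\ref{lem:energy} and Cauchy--Schwarz give $\norm P=O(\sigma\sqrt{H/\kappa})$. If $P\neq0$, then $t-s=H$, and the denominator above is at least $H(1-\sigma^2D)^H=\Omega(H)$. Therefore
\[
\sum_i\norm{h_i}^2\le\Gamma\sigma^2,\qquad\text{where }\Gamma=O(1/\kappa)=O(\ln^2R).
\]
Set the shifts to zero from the first index at which their running sum of squares would exceed $\Gamma\sigma^2$. This changes nothing on $\Ecal\cap\{\zeta\geq t\}$. The vector $y_{2m}$ and the event $\Ecal_0\cap\{\zeta\geq2m\}$ are determined before step $2m$. So the change of measure in Lemma~\ref{lem:girsanov} bounds the left side of \eqref{eq:claim} by
\[
\frac1B+e^{\Gamma/2+\sqrt{2\Gamma\ln B}}\,\Pr(\Ecal_0,\ \zeta\geq2m,\ X_t\in\Ical).
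\]
Since $\ln R\le\sqrt{\ln B}$, the claim again follows from Lemma~\ref{lem:initial}.

\paragraph{Conclusion.} Sum \eqref{eq:claim} over $t\le T$ and all pairs $j\neq l$. For large $C$, the event $\Ecal\cap\{\zeta=\infty\}$ has probability at least $1-p^*$. On this event, (R1), (R4) and Lemmas~\ref{lem:gram} and~\ref{lem:output} give
\[
|\ip{N_t,p_S}|\le4\sqrt n\,D^2\delta\norm{u_t}\le4\sqrt n\,D^2\delta\min\Big\{3,\frac{\norm{N_t}}{\sqrt\kappa}\Big\}\le\frac\varepsilon R\min\{1,\norm{N_t}\}.
\]
By convexity, $F_S(\theta_t)\geq\ell(0)+\ell'(0)\ip{N_t,p_S}\geq\ell(0)-\varepsilon$. \qed

\section{The Linear Loss}\label{sec:linear}

For the linear loss, no assumption on the step size or the noise is needed. The next theorem concerns exactly the algorithm of \citet{ss}. It follows from Thm.~\ref{thm:fourier} and the random walk comparison used by them and by \citet{achk}.

\begin{theorem}\label{thm:linear}
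Let $F_S(\theta)=-\ip{N_\theta,p_S}$ and $\theta_{t+1}=\theta_t-\eta\nabla F_S(\theta_t)+\xi_t$, where $\theta_0,\xi_0,\xi_1,\dots$ are i.i.d.\ $\Ncal(0,\sigma^2I)$. For all $n,T\geq1$ and $\eta,\sigma,\varepsilon>0$,
\[
\Pr\big(|F_S(\theta_T)|\geq\varepsilon\big)=O\Big(T\Big(\eta+\frac{\sigma^2}\varepsilon\Big)\sqrt{nd^3/B}\Big).
\]
\end{theorem}

\section{Conclusion and Open Questions}\label{sec:open}

We showed that fixed parities remain hard for one-hidden-layer ReLU networks under the squared and logistic losses, in a regime of stable steps and small noise. For the full parity, the lower bound is $2^{d-o(d)}$ iterations.

Several cases remain outside the proof. With larger noise, the hidden layer can move as fast as the output layer relaxes, and the proof of Lemma~\ref{lem:energy} breaks down. This happens in the early iterations when the initialization and the noise share one variance. We also do not treat batch size one, deeper networks, the hinge loss, or the logistic loss with $\tau^2=1/n$. Finally, we prove no matching upper bound on the training time, and we do not know whether the exponent $1/3$ for noiseless training can be raised to $1$.

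\appendix

\section{Proofs from Sec.~\ref{sec:main}}

The standard facts (F1)--(F4) used below are stated in Appendix~\ref{app:tech}.

\subsection{Proof of Thm.~\ref{thm:fourier}}

For inputs $x,x'$, we have $\Pr_w(w^\top x>0,\,w^\top x'>0)=\frac14+\frac1{2\pi}\arcsin(x^\top x'/D)$. The coordinatewise product of two independent inputs is again a uniform input. Expanding the arcsine therefore gives
\[
\E f_S^2=\sum_{j\text{ odd}}a_jP_j,\qquad a_j=\Theta(j^{-3/2}),\qquad P_j=\E_x\Big[p_S(x)\Big(\frac{x_1+\dots+x_D}D\Big)^j\Big].
\]
Draw $j$ indices uniformly and independently from $\{1,\dots,D\}$. Then $P_j$ is the probability that $S$ is exactly the set of indices $i\le d$ drawn an odd number of times. By Stirling's formula, $\int_0^\infty\mu^{-3/2}e^{-\mu}\frac{\mu^j}{j!}\,d\mu=\Theta(j^{-3/2})$. If the number of draws is Poisson with mean $\mu$, the $D$ counts are independent, and each is odd with probability $q=\frac12(1-e^{-2\mu/D})$. Hence
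\[
\E f_S^2=\Theta\Big(\int_0^\infty\mu^{-3/2}q^k(1-q)^{d-k}q'\,d\mu\Big),
\]
where $q'\in\{q,1-q\}$ is the probability that the count of index $D$ makes the total odd.

Since $q\le\frac12$, we have $Bq^k(1-q)^{d-k}\le\sum_{i\le k}\binom diq^i(1-q)^{d-i}\le1$. So the range $\mu\geq1$ contributes at most $2/B$ to the integral. For $\mu\le1$ we have $q^k\le\mu D^{-k}\le\mu/B$, which contributes at most $2/B$ as well.

For the lower bound, let $q_*=\min\{k/d,1/2\}$. Then $q_*^k(1-q_*)^{d-k}\geq1/(DB)$. Indeed, if $k\le d/2$ then $k$ is a mode of $\mathrm{Bin}(d,q_*)$, and otherwise $B\geq2^{d-1}$. The values of $\mu$ with $q/q_*\in[1-\frac1{2d},1-\frac1{4d}]$ form an interval of length $\Omega(1/d)$, because $dq/d\mu\le1/D$. On this interval $\mu\le D\ln(4d)$, $q'=\Omega(1/d)$ and $q^k(1-q)^{d-k}\geq1/(2DB)$. This gives $\Omega(d^{-5}/B)$.

Finally, the coordinates of $\Pi_wp_S$ are $f_{S\triangle\{i\}}(w)$ for $i\le d$, and $f_S(w)$. The upper bound is trivial for the empty set, and $B_k\le DB_{k-1}$. The last assertion follows. \qed

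\subsection{Proof of Lemma~\ref{lem:regular}}

Write $G=(w,w')$. We show that, with the stated probability, every pair $(\tilde w,\tilde w')$ within distance $2\delta/D$ of $G$ is regular. Such a pair has $|(\tilde w-w)^\top x|\le\delta$ for all $x$.

\emph{(R1).} The Chernoff bound for a chi-square variable gives $\norm w^2\le12$, except with probability $(6e^{-5})^{D/2}\le1/B$.

\emph{(R2).} Fix $(a,a')$ and let $\mu=\min\{\varrho/\sqrt D,1\}$. The variables $Z_i=aw_i+a'w_i'$ are independent Gaussians with standard deviation at least $\mu$. Their density modulo $\pi$ is $O(1/\mu)$, so $\Pr(|\sin Z_i|\le\gamma\mu)=O(\gamma)$. For a small constant $\gamma$, the probability that this occurs for at least $d/2$ indices $i\le d$ is at most $2^dO(\gamma)^{d/2}\le16^{-d}$. Otherwise
\[
\norm{(\sin Z_i)_{i\le d}}\geq\tfrac\gamma2\min\{\varrho,\sqrt D\}.
\]
Take a union bound over a $\frac\gamma{100}$-net of the annulus $1\le\varrho\le R^4$, which has $O(R^8)\le2^d$ points. The left side is $6$-Lipschitz in $(a,a')$ by (R1), and it changes by at most $R^4\delta$ when we pass to $(\tilde w,\tilde w')$. So (R2) holds with $c_0=\gamma^2/16$.

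\emph{(R3).} By (F2), $\sup_z\Pr_x(|w^\top x-z|\le\delta)=O(D\delta+Y)$, where $Y=\delta\int_D^{1/\delta}\prod_{i\le d}|\cos(\omega w_i)|\,d\omega$. Cauchy--Schwarz gives
\[
\E Y^2\le\sup_{\omega\geq D}\big(\E\cos^2(\omega w_1)\big)^d\le\Big(\frac{1+e^{-2D}}2\Big)^d\le\frac2B .
\]
Thus $Y\le\delta$ except with probability $2/(\delta^2B)$. In that case, covering by intervals of length $2\delta$ gives
\[
\Pr_x(|\tilde w^\top x|\le z)\le\Pr_x(|w^\top x|\le z+\delta)=O(D(z+\delta)).
\]

\emph{(R4).} By Thm.~\ref{thm:fourier} and scale invariance, $\norm{\Pi_wp_S}\le D\delta$ except with probability $O(1/(\delta^2B))$. Also $\norm{\Pi_{\tilde w}p_S-\Pi_wp_S}\le\sqrt D\Pr_x(|w^\top x|\le\delta)=O(D^{3/2}\delta)$. \qed

\medskip
We record a consequence of (R3). If the activation indicators of $w$ and $\tilde w$ differ at $x$, then both $|w^\top x|$ and $|\tilde w^\top x|$ are at most $\sqrt D\norm{w-\tilde w}$. If one of the two vectors satisfies (R3), this event has probability at most $D^{5/2}(\norm{w-\tilde w}+\delta)$. Consequently,
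\begin{equation}\label{eq:lip}
\norm{\Pi_wf-\Pi_{\tilde w}f}\le D^3\norm f_\infty(\norm{w-\tilde w}+\delta).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:gram}}

The upper bound follows from $\mathrm{tr}\,K\le16n$. For the lower bound we build test functions that are nearly biorthogonal to the neurons. Let $\chi(v)=\E_xe^{\mathrm iv^\top x}$, so that
\[
|\chi(v)|=\prod_{i\le d}|\cos v_i|\le\exp\Big(-\frac12\sum_{i\le d}\sin^2v_i\Big).
\]
Let $L=\sqrt{80\ln R/c_0}\le\sqrt D$. For $j\neq l$, (R2) gives
\begin{equation}\label{eq:char}
|\chi(aw_j+a'w_l)|\le R^{-10}\qquad\text{if }L/2\le\norm{(a,a')}\le R^4 .
\end{equation}
Put $\psi_j(x)=\cos(Lw_j^\top x)$ and $\Psi u=\sum_ju_j\psi_j$. By \eqref{eq:char}, $|\ip{\psi_j,\psi_l}|\le R^{-10}$ for $j\neq l$. Hence $\norm\Psi\le2$.

To compute $\ip{\psi_j,\phi_{w_l}}$ for any $j,l$, write $z=w_l^\top x$ and use the identity
\[
[z]_+=\frac z2+\frac1\pi\int_0^\infty\frac{1-\cos(\omega z)}{\omega^2}\,d\omega .
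\]
We have $|z-R^3\sin(R^{-3}z)|\le R^{-3}z^2$ and $\E z^2\le16$. So by \eqref{eq:char} the linear term contributes $O(R^{-3})$. The ranges $\omega\le R^{-3}$ and $\omega\geq R^3$ also contribute $O(R^{-3})$. In the remaining range,
\[
\ip{\psi_j,1-\cos(\omega z)}=\mathrm{Re}\big[\chi(Lw_j)-\tfrac12\chi(Lw_j+\omega w_l)-\tfrac12\chi(Lw_j-\omega w_l)\big].
\]
\eqref{eq:char} applies to every term, except the last one when $j=l$ and $|\omega-L|<L/2$. Therefore
\begin{equation}\label{eq:biorth}
\ip{\psi_j,\phi_{w_l}}=-\frac{\one_{\{j=l\}}}{2\pi}\int_{-L/2}^{L/2}\frac{h(y)}{(L-y)^2}\,dy+O(R^{-3}),\qquad h(y)=\mathrm{Re}\,\chi(yw_j).
\end{equation}

Write $w=w_j$, so that $h(y)=\prod_{i\le D}\cos(yw_i)$. On the range of integration, (R2) gives $|h(y)|=O(e^{-c_0y^2/2})$. Hence $L^2$ times the integral in \eqref{eq:biorth} equals $\int_{-L/2}^{L/2}h+O(1/L)$. We show that $\int_{-L/2}^{L/2}h=\Omega(1)$.

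Let $J=\{i\le D:|w_i|\le D^{-1/4}\}$ and $s^2=\sum_{i\in J}w_i^2\le16$. At most $16\sqrt D$ indices lie outside $J$. So (R2) at $(\sqrt D,0)$ gives $c_0D\le Ds^2+16\sqrt D$, and thus $s^2\geq c_0/2$. Let
\[
\tilde h(y)=e^{-s^2y^2/2}\prod_{i\notin J}\cos(yw_i).
\]
From $|\cos a-e^{-a^2/2}|\le a^4$ we get $|h-\tilde h|\le16y^4/\sqrt D$. Both functions are $O(e^{-c_0y^2/4})$ for $|y|\le L/2$, and $\tilde h$ obeys this bound everywhere. Hence $\int_{-L/2}^{L/2}h=\int_\reals\tilde h+o(1)$, uniformly as $d\to\infty$. Let $Z=\sum_{i\notin J}\pm w_i$, with independent uniform signs. By Jensen's inequality,
\[
\int_\reals\tilde h=\frac{\sqrt{2\pi}}s\,\E e^{-Z^2/(2s^2)}\geq\frac{\sqrt{2\pi}}4\,e^{-16/c_0}.
\]
So $\Psi^*\Phi$ is a diagonal matrix with entries of magnitude $\Omega(L^{-2})$, plus a matrix of norm $O(nR^{-3})$. It follows that $2\norm{\Phi u}\geq\norm{\Psi^*\Phi u}=\Omega(L^{-2})\norm u$ for every $u$. Since $L^4=O(\ln^2R)$, the lemma follows. \qed

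\subsection{The Events $\Ecal$ and $\Ecal_0$}\label{app:events}

Extend the sequence $\xi_t$ to all $t\geq0$, and let $\xi^u_t$ be its output-layer part. The event $\Ecal$ consists of the following three conditions.
\begin{itemize}
\item[(E1)] For all $t<T$ and all $j$, $\norm{\xi_t}\le R\sigma$ and $\norm{q_{j,t}-\Pi_{w_{j,t}}r_t}\le\delta R^{-3}\norm{r_t}_\infty$.
\item[(E2)] Let $\bar u_t=(I-\eta K_0)^tu_0$ and $\bar N_t=\Phi_0\bar u_t$. If $W_0$ is regular, then $\norm{u_0}\le2$, and for all $t\le2m$ and all $j$,
\[
\norm{\bar u_t}_\infty\le6\sqrt D\lambda,\qquad\norm{\bar N_t}_\infty\le24D,\qquad\norm{\Pi_{w_{j,0}}\bar N_t}\le\frac{6\sqrt D\lambda}{\sqrt{\eta(t+1)}} .
\]
\item[(E3)] Let $s<T$ be any positive multiple of $m$ such that $W_s$ is regular, and put $U_t=\sum_{i=s}^{t-1}(I-\eta K_s)^{t-1-i}\xi_i^u$. Then for all $j$,
\[
\max_{s+m\le t<s+2m}\norm{\Pi_{w_{j,s}}\Phi_sU_t}\le6\sigma\sqrt{D/\eta},\qquad\sum_{t=s+m}^{s+2m-1}U_{j,t}^2\le\frac{36\sigma^2m}{\eta\kappa}.
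\]
\end{itemize}
The event $\Ecal_0$ consists of (E2) and the part of (E1) with $t<2m$.

Each of these inequalities, for fixed indices and a fixed input $x$, fails with probability at most $e^{-10D}$. For the sampling error, Hoeffding's inequality gives the bound $5D\norm{r_t}_\infty/\sqrt b$, which suffices. The others follow from (F1), conditionally on $W_0$ or on the run up to time $s$. We list the covariance bounds, which use $\eta\kappa I\preceq\eta K\preceq I$.

In (E2), $\bar u_t$ has covariance at most $\lambda^2I$. So $\bar N_t(x)$ has variance at most $16nD\lambda^2\le16D$. The covariance of $\Pi_{w_{j,0}}\bar N_t$ has norm at most $\lambda^2\norm{K_0(I-\eta K_0)^{2t}}\le\lambda^2/(\eta(t+1))$.

In (E3), the covariance of $\Pi_{w_{j,s}}\Phi_sU_t$ has norm at most $\sigma^2\norm{\sum_{i\geq0}K_s(I-\eta K_s)^{2i}}\le\sigma^2/\eta$. The $m$-dimensional vector $(U_{j,t})_t$ has coordinate variances at most $\sigma^2/(\eta\kappa)$. By Young's convolution inequality, its covariance has norm at most $\sigma^2/(\eta\kappa)^2\le\sigma^2m/(D\eta\kappa)$.

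There are at most $2^dR^{O(1)}$ inequalities in total, so $\Pr(\Ecal^c)\le1/B$.

\subsection{Proof of Lemma~\ref{lem:output}}

Write $r=N_\theta+\ell'(0)p_S+e$. For regular $W$ we have $\norm{N_\theta}_\infty\le4\sqrt{nD}\norm u\le\sqrt R\norm u$. For the squared loss $e=0$. For other losses, Taylor's theorem gives $\norm e_\infty=O(R\norm u^2)$ whenever $\norm u\le R^{-4}$.

We prove by induction that for $t<\zeta$,
\begin{equation}\label{eq:contract}
\norm{u_t}\le(1-\eta\kappa/2)^t\norm{u_0}+\frac{2R^3}{\eta\kappa}(\sigma+\delta).
\end{equation}
By (E2), $\norm{u_0}\le\min\{2,R\lambda\}$. So \eqref{eq:contract} implies $\norm{u_t}\le3$, and it implies $\norm{u_t}\le R^{-4}$ for losses other than the squared loss. In both cases $\norm{r_t}_\infty\le R$. By (R4) and (E1),
\begin{equation}\label{eq:z}
q_{j,t}=\Pi_{w_{j,t}}N_t+z_{j,t},\qquad\norm{z_{j,t}}=O(D^2\delta+\norm{e_t}_\infty).
\end{equation}
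Consequently,
\begin{equation}\label{eq:u}
u_{t+1}=(\alpha I-\eta K_t)u_t+\xi^u_t-\eta\,(w_{j,t}^\top z_{j,t})_{j=1}^n .
\end{equation}
By Lemma~\ref{lem:gram}, the matrix in \eqref{eq:u} has norm at most $1-\eta\kappa$. The contribution of $e_t$ is $O(\eta\sqrt n\norm{e_t}_\infty)\le\frac{\eta\kappa}2\norm{u_t}$. The remaining terms have norm at most $R^3(\sigma+\delta)$. This proves \eqref{eq:contract}.

For $t\geq m$, the first term of \eqref{eq:contract} is at most $2e^{-2D}\le\delta$. This gives the bound on $u_t$, and the bound on $g_t$ then follows from \eqref{eq:z}. \qed

\medskip
For $t<\min\{2m,\zeta,T\}$ this proof uses only $\Ecal_0$. So on $\Ecal_0$, the sampling error in $q_{j,t}$ is at most $\delta R^{-2}$ at those times, and the sampling error in the whole gradient is at most $\delta$.

\subsection{Proof of Lemma~\ref{lem:initial}}

The case $t=0$ is Lemma~\ref{lem:regular}, so assume $t'\geq1$. In this subsection, $a\lesssim a'$ means $a\le D^{O(1)}a'$. For instance, $\eta t'\lesssim1$. Call a sequence of parameters $(\theta_i)_{i\le t'}$ \emph{tame} if $W_i$ is regular for all $i<t'$ and
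\[
\max_{i<t'}\norm{u_i}_\infty\lesssim\lambda,\qquad\max_{i<t'}\norm{r_i}_\infty\lesssim1,\qquad\eta\sum_{i<t'}\pi_i\lesssim\lambda,\quad\text{where }\pi_i=\max_j\norm{\Pi_{w_{j,i}}r_i}.
\]

\begin{lemma}\label{lem:stable}
Let $(\tilde\theta_i)$ be tame, and let $\theta_i$ have regular hidden weights for $i<t'$. Suppose that $\Delta_i=\theta_i-\tilde\theta_i$ satisfies
\[
\Delta_{i+1}=\alpha\Delta_i-\eta\big(\nabla F_S(\theta_i)-\nabla F_S(\tilde\theta_i)\big)+f_i\qquad(i<t'),
\]
and that $\beta:=\norm{\Delta_0}+\sum_{i<t'}\norm{f_i}+\delta\lesssim\lambda$. Then
\[
\max_{i\le t'}\norm{\Delta_i}+\eta\sum_{i<t'}\norm{r_i-\tilde r_i}\lesssim\beta .
\]
\end{lemma}

The exponent in the conclusion depends only on the exponents in the hypotheses. We apply the lemma twice, so $A$ can be chosen after all these exponents.

\begin{proof}
We maintain the induction hypothesis $\norm{\Delta_i}\le\sqrt\lambda$, and omit the time index when treating one step. The hypothesis gives $\norm u_\infty\lesssim\sqrt\lambda$ and $\norm u,\norm{\tilde u}\lesssim1$. For losses other than the squared loss, it also gives $\norm N_\infty,\norm{\tilde N}_\infty\le R^{O(1)-A/2}$. So in all cases $0\le\ell''\le2$ on the relevant range. With $\nu=\norm{r-\tilde r}$, this yields $\ip{r-\tilde r,N-\tilde N}\geq\nu^2/2$.

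Let $\one_j$ and $\tilde\one_j$ be the activation indicators of $w_j$ and $\tilde w_j$. Define the linear map $J$ by
\[
J\Delta=\sum_j\big(\Delta u_j\,\phi_{w_j}+u_j\one_j\,x^\top\Delta w_j\big),
\]
and define $\tilde J$ in the same way at $\tilde\theta$. Then $\nabla F_S(\theta)=J^*r$ and $\norm J^2\le16n+\norm u^2\le17n$. Direct expansion gives
\[
E:=J\Delta-(N-\tilde N)=\sum_j\big(\Delta u_j\one_j\,x^\top\Delta w_j+\tilde u_j(\tilde\one_j-\one_j)\,x^\top\tilde w_j\big).
\]
By the remarks preceding \eqref{eq:lip},
\[
\norm E\lesssim\norm\Delta^2+\norm{\tilde u}\norm\Delta(\norm\Delta+\delta)^{1/2}\lesssim\lambda^{1/4}\norm\Delta .
\]
The $u_j$ and $w_j$ components of $V:=(J-\tilde J)^*\tilde r$ are, respectively,
\[
\Delta w_j^\top\Pi_{\tilde w_j}\tilde r+\E_x[\tilde r(\one_j-\tilde\one_j)w_j^\top x]\qquad\text{and}\qquad\Delta u_j\,\Pi_{\tilde w_j}\tilde r+u_j(\Pi_{w_j}-\Pi_{\tilde w_j})\tilde r .
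\]
The same remarks and \eqref{eq:lip} give $\norm V\lesssim(\tilde\pi+\sqrt\lambda)\norm\Delta+\delta$.

Now write $\Delta_{i+1}=Z_i+Z_i'$, where
\[
Z_i=\Delta_i-\eta J_i^*(r_i-\tilde r_i),\qquad Z_i'=f_i-(1-\alpha)\Delta_i-\eta V_i .
\]
Since $17n\eta\le\frac14$,
\begin{equation}\label{eq:dissip}
\norm{Z_i}^2\le\norm{\Delta_i}^2-\eta\nu_i^2+2\eta\nu_i\norm{E_i}+\tfrac\eta4\nu_i^2\le\norm{\Delta_i}^2-\tfrac\eta2\nu_i^2+4\eta\norm{E_i}^2 .
\end{equation}
Using $1-\alpha\le\eta\lambda$, we obtain
\[
\norm{\Delta_{i+1}}\le(1+\gamma_i)\norm{\Delta_i}+\norm{f_i}+D^{O(1)}\eta\delta,\qquad\gamma_i=D^{O(1)}\eta(\tilde\pi_i+\sqrt\lambda).
\]
Here $\sum_i\gamma_i\le D^{O(1)}\sqrt\lambda\le1$. Thus $\norm{\Delta_{i+1}}\lesssim\beta\lesssim\lambda$, which closes the induction for large $A$. It also follows that $\sum_i\norm{Z_i'}\lesssim\beta$.

Finally, insert $\norm{Z_i}^2\geq\norm{\Delta_{i+1}}^2-2\norm{\Delta_{i+1}}\norm{Z_i'}$ into \eqref{eq:dissip} and sum over $i$. This gives $\eta\sum_i\nu_i^2\lesssim\beta^2$. By Cauchy--Schwarz, $\eta\sum_i\nu_i\lesssim\beta$.
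\end{proof}

\paragraph{Step 1: on $\Ecal_0\cap\{\zeta\geq t'\}$, the run is tame.} As in analyses of lazy training \citep{cob}, we compare the run with a sequence whose features are frozen, namely $\bar\theta_i=(\bar u_i,W_0)$. We have $\norm{\bar u_i}\le\norm{u_0}\le\min\{2,R\lambda\}$. So (R4) and the Taylor bound in the proof of Lemma~\ref{lem:output} give $\norm{\Pi_{w_{j,0}}(\bar r_i-\bar N_i)}\le\lambda/R$. Together with (E2), this shows that $(\bar\theta_i)$ is tame.

Apply Lemma~\ref{lem:stable} with $\tilde\theta=\bar\theta$. Here $\Delta_0=0$. Up to a sampling error of norm at most $\eta\delta$,
\[
f_i=\xi_i-(1-\alpha)\bar\theta_i-\eta\big(w_{j,0}^\top\Pi_{w_{j,0}}(\bar r_i-\bar N_i),\ \bar u_{j,i}\Pi_{w_{j,0}}\bar r_i\big)_{j=1}^n .
\]
Thus $\norm{f_i}=O(\eta\lambda+\eta\bar\pi_i)$ and $\beta\lesssim\lambda$. We get $\max_i\norm{\Delta_i}+\eta\sum_i\norm{r_i-\bar r_i}\lesssim\lambda$. In particular $\norm{u_i}_\infty\lesssim\lambda$. Also $\norm{r_i-\bar r_i}_\infty\le2\norm{N_i-\bar N_i}_\infty\lesssim\sqrt n\norm{\Delta_i}\lesssim1$. By \eqref{eq:lip}, $\pi_i\lesssim\bar\pi_i+\norm{r_i-\bar r_i}+\lambda$. So the run is tame.

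\paragraph{Step 2: dependence on the initial pair.} Fix all the randomness except $y_0$. Let $\Acal$ be the set of values of $y_0$ for which $\Ecal_0\cap\{\zeta\geq t'\}$ holds. Then
\[
X_t=\alpha^t(y_0-a(y_0))+\Xi,\qquad a(y_0)=\sum_{i<t'}\alpha^{-1-i}g_i,\qquad\Xi=\sum_{i<t}\alpha^{t-1-i}\xi_i' .
\]
Since $\alpha^{-2m}\le2$, tameness gives $\norm{a(y)}\lesssim\lambda^2$ on $\Acal$. We claim that
\[
\norm{a(y)-a(\tilde y)}\lesssim\lambda(\norm{y-\tilde y}+\delta)\qquad\text{for all }y,\tilde y\in\Acal .
\]
This is immediate if $\norm{y-\tilde y}>\lambda$. Otherwise, apply Lemma~\ref{lem:stable} to the two runs. Their perturbations cancel, so $\norm{f_i}\le2\eta\delta$ and $\beta\lesssim\norm{y-\tilde y}+\delta$. By tameness and \eqref{eq:lip},
\[
\norm{g_i-\tilde g_i}\lesssim\eta\tilde\pi_i\norm{\Delta_i}+\eta\lambda\big(\norm{\Delta_i}+\norm{r_i-\tilde r_i}+\delta\big).
\]
Summing over $i$ proves the claim. For large $A$ we conclude that, on $\Acal$,
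\[
\norm{a(y)}\le D^{-2},\qquad\norm{a(y)-a(\tilde y)}\le D^{-2}(\norm{y-\tilde y}+\delta).
\]

\paragraph{Step 3: change of variables.} The map $a$ is $2D^{-2}$-Lipschitz on a maximal $\delta$-separated subset of $\Acal$. By (F3), it extends from that subset to a $2D^{-2}$-Lipschitz map $\hat a$ on $\reals^{2D}$. Then $\norm{a-\hat a}\le4\delta/D^2$ on $\Acal$.

The map $M(y)=y-\hat a(y)$ is injective. Its Jacobian determinant is at least $(1-2D^{-2})^{2D}\geq\frac12$ almost everywhere. On $\Acal$ we have $\norm y\le6$ and $\norm{M(y)-y}\le2D^{-2}$. So the $\Ncal(0,I/D)$ density at $M(y)$ is at least half the density at $y$. By (F3), every Borel set $V$ satisfies
\[
\Pr_{y_0}\big(y_0\in\Acal,\ M(y_0)\in V\big)\le4\Pr_{y_0}(y_0\in V).
\]
Take $V=\{y:\dist(\alpha^ty+\Xi,\Ical)\le\delta/D\}$. If $y_0\in\Acal$ and $\dist(X_t,\Ical)\le\delta/(2D)$, then $M(y_0)\in V$. Averaging over the remaining randomness, the probability in Lemma~\ref{lem:initial} is at most
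\[
4\Pr\big(\dist(\alpha^ty_0+\Xi,\Ical)\le\delta/D\big).
\]
Since $\alpha^ty_0+\Xi\sim\Ncal(0,v_tI)$, Lemma~\ref{lem:regular} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}

Let $s$ be a positive multiple of $m$, and consider times $s\le t<\min\{s+2m,\zeta,T\}$. By Lemma~\ref{lem:output}, $\norm{u_t}\le R^{O(1)}\sigma$. By the same lemma and (E1), each hidden weight vector moves by at most $R^{O(1)}\sigma$ in one step. Since $m\le R^{O(1)}$, the norms $\norm{w_{j,t}-w_{j,s}}$, $\norm{\Phi_t-\Phi_s}$ and $\norm{K_t-K_s}$ are all at most $R^{O(1)}\sigma$. Hence \eqref{eq:u} gives
\[
\norm{u_{t+1}-(I-\eta K_s)u_t-\xi_t^u}\le R^{O(1)}(\sigma^2+\delta)\le R^{O(1)-A}\sigma .
\]
Let $U_t$ be as in (E3). For $t\geq s+m$, it follows that
\[
\norm{u_t-U_t}\le e^{-4D}\norm{u_s}+2mR^{O(1)-A}\sigma\le\sigma/R .
\]
By \eqref{eq:z} and \eqref{eq:lip}, these times also satisfy
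\[
\norm{q_{j,t}-\Pi_{w_{j,s}}\Phi_sU_t}\le R^{O(1)}(\sigma^2+\delta)+4\sqrt n\,\sigma/R\le\sigma .
\]
So on the block $s+m\le t<\min\{s+2m,\zeta,T\}$, (E3) gives $\norm{q_{j,t}}^2=O(\sigma^2D/\eta)$ and $\sum_tu_{j,t}^2=O(\sigma^2m/(\eta\kappa))$. The same bounds hold for neuron $l$. The sum of $\norm{g_t}^2$ over the block is therefore $O(\sigma^4Dm/\kappa)$.

Since $H\geq m$, the times in the lemma are covered by $O(H/m)$ such blocks. The total is $O(\sigma^4DH/\kappa)=O(\sigma^2/\kappa)$. \qed

\subsection{Proof of Corollary~\ref{cor:acc}}

We combine the truncation device of \citet{ss} with the comparison to label-free training of \citet{as} and \citet{achk}. For both losses, $r=h(N_\theta)+\ell'(0)p_S$ with $h$ odd. Let $Y(\theta)$ be the part of the gradient that comes from $\ell'(0)p_S$. On $\Ecal\cap\{\zeta=\infty\}$, (R4) gives $\norm{Y(\theta_t)}=O(\sqrt nD^2\delta)\le\varepsilon$ for all $t\le T$.

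Modify the algorithm by replacing $Y$ with zero whenever its norm exceeds $\varepsilon$. The modified run equals the original one with probability at least $1-p^*$. By (F4), it is within total variation distance $\eta\varepsilon\sqrt T/(2\sigma)$ of the run in which $Y$ is always replaced with zero. The law of this last run is invariant under $u\mapsto-u$. Under that law, $\Pr(p_SN_T>0)\le\frac12$. \qed

\section{Proofs from Sec.~\ref{sec:linear}}

\subsection{Proof of Thm.~\ref{thm:linear}}

Let $Q$ be the law of the run without the gradient term. Under $Q$, $\theta_t\sim\Ncal(0,(t+1)\sigma^2I)$. The gradient for neuron $j$ is $-(w_j^\top\Pi_{w_j}p_S,\ u_j\Pi_{w_j}p_S)$. The vector $\Pi_{w_j}p_S$ depends only on the direction of $w_j$, which is independent of $\norm{w_j}$ and $u_j$. So Thm.~\ref{thm:fourier} gives
\[
\E_Q\norm{\nabla F_S(\theta_t)}^2=O\big((t+1)\sigma^2nd^3/B\big),\qquad\E_QF_S(\theta_T)^2=O\big(T^2\sigma^4nd^3/B\big).
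\]
The second bound also uses that the $u_j$ are independent and centered. By (F4), the actual run is within total variation distance $O(\eta T\sqrt{nd^3/B})$ of $Q$. By Markov's inequality, $Q(|F_S(\theta_T)|\geq\varepsilon)=O(T\sigma^2\sqrt{nd^3/B}/\varepsilon)$. Adding the two bounds proves the theorem. \qed

\section{Technical Lemmas}\label{app:tech}

We use the following standard facts.
\begin{itemize}
\item[(F1)] \emph{Gaussian concentration.} A centered Gaussian vector with covariance $\Sigma$ has norm at most $\sqrt{\mathrm{tr}\,\Sigma}+5\sqrt{D\norm\Sigma}$, except with probability $e^{-25D/2}$.
\item[(F2)] \emph{Esseen's inequality} \citep{esseen}. For every real random variable $Z$ and every $\delta>0$,
\[
\sup_z\Pr(|Z-z|\le\delta)=O\Big(\delta\int_0^{1/\delta}|\E e^{\mathrm i\omega Z}|\,d\omega\Big).
\]
\item[(F3)] \emph{Kirszbraun's theorem and the area formula} \citep{federer}. A Lipschitz map from a subset of $\reals^p$ to $\reals^p$ extends to all of $\reals^p$ with the same constant. If $M:\reals^p\to\reals^p$ is Lipschitz and injective, then $\int_{M(V)}f=\int_V(f\circ M)\,|\det M'|$ for all measurable $V$ and $f\geq0$.
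\item[(F4)] \emph{Pinsker's inequality with the chain rule.} Let two Markov chains have the same initial law, and transition laws $\Ncal(\mu_1(\theta),\sigma^2I)$ and $\Ncal(\mu_2(\theta),\sigma^2I)$. Over $T$ steps, their total variation distance is at most $\frac1{2\sigma}\big(\sum_{t<T}\E\norm{\mu_1(\theta_t)-\mu_2(\theta_t)}^2\big)^{1/2}$. The expectation may be taken under either chain.
\end{itemize}

The last lemma is a discrete form of Girsanov's theorem.

\begin{lemma}\label{lem:girsanov}
Let $(\mathcal F_i)_{i=0}^N$ be a filtration, and let $Z$ be $\mathcal F_0$-measurable. Let $\xi_i\sim\Ncal(0,\sigma^2I)$ be $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. Let $h_i$ be $\mathcal F_{i-1}$-measurable, with $\sum_i\norm{h_i}^2\le\Gamma\sigma^2$. Then for every measurable set $V$ and every $B>1$,
\[
\Pr\big((Z,\xi-h)\in V\big)\le\frac1B+e^{\Gamma/2+\sqrt{2\Gamma\ln B}}\,\Pr\big((Z,\xi)\in V\big).
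\]
\end{lemma}

\begin{proof}
Put $M=-\sum_ih_i^\top\xi_i/\sigma^2$ and $\Lambda=\sum_i\norm{h_i}^2/\sigma^2\le\Gamma$. Successive conditioning gives $\E[e^{aM-a^2\Lambda/2}\mid\mathcal F_0]=1$ for every real $a$. In particular, $\Pr(M>\sqrt{2\Gamma\ln B})\le1/B$.

Let $Q$ have density $e^{-M-\Lambda/2}$ with respect to the original measure. Under $Q$, the law of $Z$ is unchanged, and $\xi_i-h_i$ is $\Ncal(0,\sigma^2I)$ given $\mathcal F_{i-1}$. So $Q((Z,\xi-h)\in V)=\Pr((Z,\xi)\in V)$. On the event $M\le\sqrt{2\Gamma\ln B}$, the inverse density is at most $e^{\Gamma/2+\sqrt{2\Gamma\ln B}}$. The lemma follows.
\end{proof}

\end{document}
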